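\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\title{Label noise linearizes the graph $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study regression with noisy labels on a random geometric graph, regularized by the graph $p$-Dirichlet energy with $p\ge2$ or by a more general convex edge penalty. Known continuum limits suggest that the regressor solves an approximate $p$-Laplace equation. We show that when it is tuned to resolve features near the statistical noise floor, it behaves instead like a linear smoother. For a class of bounded symmetric noise laws, it is uniformly approximated by a Nadaraya--Watson average with the Bessel kernel, plus an explicit spike at each data point. The bandwidth comes from a cell problem for the law of the noise. We deduce asymptotic normality and the minimax uniform rate over H\"older classes in dimensions up to three. In higher dimensions we find the exact best rate, which is the same for every $p\geq 2$.
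\end{abstract}

\maketitle

\section{Introduction}

This paper describes the large sample behavior of regressors defined by nonlinear graph regularization of noisy labels. Given points $x_1,\dots,x_n$ on an unknown $m$-dimensional manifold and labels $y_i=\mu(x_i)+\xi_i$, our main example is the minimizer of
\begin{equation}\label{eq:plap}
\frac{\beta}{2pn}\sum_{i,j}\eta_{ij}\Big|\frac{u_i-u_j}{\e}\Big|^p+\frac1n\sum_iF(u_i-y_i),
\end{equation}
where the weights $\eta_{ij}$ connect points at distance less than $\e$, and $F$ is a convex loss.

For $p=2$, Garc\'ia Trillos and Murray \cite{GM} used a maximum principle to obtain uniform error bounds. They also argued heuristically that the regressor is a kernel smoother, and they asked whether similar error bounds hold for other regularizers. Exponents $p>2$ are natural candidates, because they are the standard remedy for spikes in semi-supervised learning \cite{EA,ST}. We address two questions.
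\begin{enumerate}
\item What does the minimizer of \eqref{eq:plap} look like when $\beta\to0$ at a statistically useful rate?
\item What is the best uniform error that it can achieve, and does a large $p$ help?
\end{enumerate}

The usual approach replaces the first term of \eqref{eq:plap} by a multiple of $\int|\nabla u|^p$. This presumes that $u_i-u_j$ is close to $\nabla u\cdot(x_i-x_j)$. However, a noisy label pulls $u_i$ away from its neighbors by an amount of order
\begin{equation}\label{eq:delta}
\delta=(\e^p/\beta)^{1/(p-1)}.
\end{equation}
If $\delta$ is much larger than the change in $\mu$ across an edge, the nonlinearity acts almost entirely on noise. The trend is then a small perturbation, and it obeys a \emph{linear} equation whose coefficients are created by the noise. We make this picture rigorous, with the following results.
\begin{itemize}
\item We identify an explicit equivalent kernel for the nonlinear regressor. For squared loss its bandwidth at $x$ is a constant multiple of
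\begin{equation}\label{eq:bandwidth}
\big(\beta\,\rho(x)\,(\e\,\sigma(x))^{p-2}\big)^{\frac1{2(p-1)}},
\end{equation}
where $\rho$ is the sampling density and $\sigma$ is the noise level. In this regime the amount of smoothing adapts to the noise, and not to the gradient of the trend.
\item For $m\ge3$ the result holds down to the connectivity scale of the graph, up to logarithms. It covers all tunings with vanishing spikes and bandwidth in which the bias bound does not dominate. The exponent in our condition on the trend is optimal.
\item For $m\le3$ we obtain a central limit theorem and the minimax uniform rate. For $m\ge4$ we give matching upper and lower bounds, which show that no choice of $p\geq2$ and $\beta$ improves on the rate of the graph Laplacian.
\end{itemize}

Section \ref{sec:setup} states the assumptions and results. Section \ref{sec:lit} discusses related work, and Section \ref{sec:proofs} contains the proofs.

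\section{Problem set-up and Main results}\label{sec:setup}

\subsection{Set-up}
Let $\M\subset\R^d$ be a smooth compact $m$-dimensional manifold without boundary. Distances and balls are Euclidean. The points $x_i$ are i.i.d.\ with a continuous density $\rho>0$, and
\[
y_i=\mu(x_i)+\xi_i,\qquad \xi_i=\sigma(x_i)T(Z_i).
\]
Here $\sigma>0$ is continuous, the $Z_i$ are i.i.d.\ standard Gaussians independent of the points, and $T\not\equiv0$ is odd, bounded and Lipschitz. For instance, $T(Z_i)$ may have any even density that is supported on a bounded interval and bounded below there. We write $\xi^x$ for a variable with the law of $\sigma(x)T(Z_1)$, and $S=\|\sigma\|_\infty\|T\|_\infty$. We fix $\alpha\in(0,1]$, denote the $\alpha$-H\"older seminorm by $[\mu]_\alpha$, and put $\mu_i=\mu(x_i)$.

The loss $F$ and the edge penalty $\Phi$ are even $C^2$ functions with derivatives $f=F'$ and $\varphi=\Phi'$. We assume that $f'>0$, that $\varphi'(s)>0$ for $s\neq0$, and that $\varphi$ is unbounded.

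\subsubsection{The graph and the graph PDE}
Let $\eta$ be Lipschitz and non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $\int_{\R^m}\eta(|z|)dz=1$. Set
\[
\tau=\int_{\R^m}z_1^2\eta(|z|)dz,\qquad N=n\e^m,\qquad \eta_{ij}=\frac1N\eta\Big(\frac{|x_i-x_j|}\e\Big).
\]
We write $i\sim j$ if $\eta_{ij}>0$. The degree is $d_i=\sum_j\eta_{ij}$, and $(Pu)_i=d_i^{-1}\sum_j\eta_{ij}u_j$ is the average over neighbors. All parameters are deterministic sequences, and we always assume
\begin{equation}\label{eq:conn}
\e\to0,\qquad N/\log n\to\infty,\qquad\text{and, if $m=4$,}\quad N/(\log n)^3\to\infty .
\end{equation}
For $\delta>0$ the regressor $u$ is the unique minimizer of
\[
\frac{\delta}{2n}\sum_{i,j}\eta_{ij}\Phi\Big(\frac{u_i-u_j}\delta\Big)+\frac1n\sum_iF(u_i-y_i).
\]
When $\Phi(s)=|s|^p/p$ this is \eqref{eq:plap}, with $\beta$ and $\delta$ related by \eqref{eq:delta}. The regressor is characterized by the graph PDE
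\begin{equation}\label{eq:pde}
\cN_i(u,y):=\sum_j\eta_{ij}\varphi\Big(\frac{u_i-u_j}\delta\Big)+f(u_i-y_i)=0 .
\end{equation}

\subsubsection{The cell problem and the limiting kernel}
The shape of the spikes is given by the following lemma, proved in the appendix.

\begin{lemma}\label{lem:cell}
For each $x\in\M$ there is a unique continuous odd function $\chi_x$ such that
\begin{equation}\label{eq:cell}
\rho(x)\,\E\,\varphi\big(\chi_x(s)-\chi_x(\xi^x)\big)=f(s),\qquad |s|\le S.
\end{equation}
It is strictly increasing, and $\chi_x(s)$ and $\chi_x'(s)$ are continuous in $(x,s)$.
\end{lemma}

We abbreviate $\chi_i=\chi_{x_i}(\xi_i)$. With $\tilde\xi^x$ an independent copy of $\xi^x$, define the positive continuous functions
\[
a(x)=\rho(x)\,\E\,\varphi'\big(\chi_x(\xi^x)-\chi_x(\tilde\xi^x)\big),\qquad b(x)=\E f'(\xi^x),
\]
and set
\[
h=\frac{\e}{\sqrt\delta},\qquad h_x=h\sqrt{\frac{\tau a(x)}{2b(x)}},\qquad s_n=\sqrt{\frac{\log n}{nh^m}}=\sqrt{\frac{\log n}N}\;\delta^{m/4}.
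\]
The Bessel kernel $K(|z|)=\int_0^\infty e^{-t}(4\pi t)^{-m/2}e^{-|z|^2/4t}dt$ is the fundamental solution of $1-\Delta$ on $\R^m$. The corresponding Nadaraya--Watson weights are
\[
k_{ij}=\frac{K\big(\max(|x_i-x_j|,\e)/h_{x_i}\big)}{\sum_lK\big(\max(|x_i-x_l|,\e)/h_{x_i}\big)} .
\]

\subsection{Main results and discussion}

\begin{theorem}[Linearization]\label{thm:main}
Let $L=L_n\geq0$. Suppose that $\delta\to0$, $h\to0$, and that for some fixed $\gamma>0$ and all large $n$,
\begin{equation}\label{eq:hyp}
Lh^\alpha+s_n\le\delta^{1/2+\gamma}.
\end{equation}
Then almost surely, uniformly over all trends with $[\mu]_\alpha\le L$,
\begin{equation}\label{eq:main}
\max_i\Big|u_i-\delta\chi_i-\sum_jk_{ij}\Big(\mu_j+\frac{f(\xi_j)}{b(x_i)}\Big)\Big|=o\big(\delta+Lh^\alpha+s_n\big).
\end{equation}
The same holds with $(Pu)_i$ in place of $u_i-\delta\chi_i$. Moreover,
\begin{equation}\label{eq:err}
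\max_i|u_i-\mu_i|=O\big(\delta+Lh^\alpha+s_n\big).
\end{equation}
\end{theorem}

The three terms in \eqref{eq:err} are the spike height, the bias and the stochastic error of a kernel smoother. For $m\geq3$ we have $s_n=o(\delta^{3/4})$, so \eqref{eq:hyp} holds whenever $Lh^\alpha=O(\delta+s_n)$. The same is true for $m=2$ if $N$ grows like a power of $n$. For a fixed Lipschitz trend in \eqref{eq:plap} and $m\ge3$, the theorem covers $\e^p\ll\beta\le\e^{1+\gamma'}$ for every $\gamma'>0$.

For squared loss the sum in \eqref{eq:main} is simply $\sum_jk_{ij}y_j$. If also $\Phi(s)=|s|^p/p$, then by homogeneity $a$ is proportional to $(\rho\sigma^{p-2})^{1/(p-1)}$, which gives \eqref{eq:bandwidth}. In general, the penalty enters the kernel only through $a$. So when $\rho$ and $\sigma$ are constant, every penalty gives, up to spikes and the remainder in \eqref{eq:main}, the same regressor as a retuned graph Laplacian.

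The threshold $\delta^{1/2}$ is where the nonlinearity reappears.

\begin{proposition}\label{prop:sharp}
Let $\Phi(s)=|s|^p/p$ with $p>2$. Suppose that $\delta,h\to0$, $s_n\le\delta^{1/2+\gamma}$ and $\delta^{1/2}\ll Lh^\alpha\le1$. Then there are trends with $[\mu]_\alpha\le L$ for which \eqref{eq:main} fails almost surely.
\end{proposition}

We turn to the statistical consequences.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
In Theorem \ref{thm:main}, let $m\le3$ and $(\delta+Lh^\alpha)\sqrt{nh^m}\to0$. With $V(x)=\E f(\xi^x)^2/b(x)^2$,
\[
\Big(\frac{n\rho(x_1)h_{x_1}^m}{V(x_1)}\Big)^{1/2}(u_1-\mu_1)
\]
converges in law to a centered Gaussian with variance $\int_{\R^m}K(|z|)^2dz$.
\end{theorem}

\begin{theorem}[Optimal rates]\label{thm:rates}
Let $u$ minimize \eqref{eq:plap} with $p\ge2$, and let $\mathcal R_n=\sup_{[\mu]_\alpha\le1}\max_i|u_i-\mu_i|$. Let $\beta_*$ be the value of $\beta$ for which $\delta=\e^{2\alpha/(2+\alpha)}$.
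\begin{enumerate}
\item If $m\le3$, $\e=(\log n/n)^{(2+\alpha)/(4\alpha+2m)}$ and $\beta=\beta_*$, then almost surely
\[\mathcal R_n=O\big((\log n/n)^{\alpha/(2\alpha+m)}\big).\]
\item Let $m\ge4$ and let $\e$ satisfy \eqref{eq:conn}. For $\beta=\beta_*$, almost surely $\mathcal R_n=O(\e^{2\alpha/(2+\alpha)})$. For every sequence $\beta>0$, almost surely
\[\liminf_{n\to\infty}\ \e^{-2\alpha/(2+\alpha)}\,\mathcal R_n>0.\]
\end{enumerate}
\end{theorem}

The rate in (1) is the classical minimax rate \cite{Stone}. Under \eqref{eq:conn}, the rate in (2) is strictly slower than $(\log n/n)^{\alpha/(2\alpha+m)}$, however large $p$ is.

The link between the nonlinear equation and linear theory is a maximum principle. It says that if the local averages of $u$ vary slowly, then the fine structure of $u$ must be that of the cell problem. Define
\[
\Lambda(u,\mu)=\max_i|(Pu)_i-\mu_i|+\frac1\delta\max_{i\sim j}|(Pu)_i-(Pu)_j| .
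\]

\begin{proposition}[Maximum principle]\label{prop:max}
Suppose that $\delta\to0$, that the degrees are bounded above and away from zero, and that the noise vectors satisfy
\begin{equation}\label{eq:res}
\max_i|(P\chi)_i|+\max_i\Big|\sum_j\eta_{ij}\varphi(\chi_i-\chi_j)-f(\xi_i)\Big|\to0 .
\end{equation}
If $\|\cN(u,\mu+\xi)\|_\infty\to0$ and $\Lambda(u,\mu)\to0$, then $\|u-Pu-\delta\chi\|_\infty=o(\delta)$. Consequently
\begin{equation}\label{eq:micro}
\max_{i\sim j}\Big|\frac{u_i-u_j}\delta-(\chi_i-\chi_j)\Big|+\max_i|u_i-\mu_i|\to0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $z=(u-Pu)/\delta-\chi$. Then $\|Pz\|_\infty\le\Lambda+\|P\chi\|_\infty\to0$. Suppose that along a subsequence there are indices $i$ with $z_i=\|z\|_\infty\ge\zeta>0$; the other sign is symmetric. Let $J=\{j:z_j\le z_i/2\}$ and $\pi=d_i^{-1}\sum_{j\in J}\eta_{ij}$. Since $(Pz)_i\ge z_i(1-3\pi)/2$, we have $\pi\ge1/4$ for large $n$. For $j\sim i$,
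\[
(u_i-u_j)/\delta\ge\chi_i-\chi_j-\Lambda+\tfrac\zeta2\mathbf 1_J(j).
\]
As $\varphi$ is continuous and strictly increasing, \eqref{eq:res} shows that the sum in \eqref{eq:pde} is at least $f(\xi_i)+c(\zeta)-o(1)$, with $c(\zeta)>0$. Since $z_i\geq0$, we also have $u_i-\mu_i\ge-o(1)$, and so $f(u_i-\mu_i-\xi_i)\ge-f(\xi_i)-o(1)$. Thus $\cN_i\ge c(\zeta)-o(1)$, a contradiction.
\end{proof}

The rest of the proof closes a loop. Under \eqref{eq:micro} the linearization of \eqref{eq:pde} homogenizes, and so it satisfies regularity estimates. These bound the sensitivity of $Pu$ to the labels. Concentration of measure then improves the bound on $\Lambda$, and a continuation argument removes the initial assumption that $\Lambda$ is small.

\begin{remark}
Symmetry of the noise centers our concentration argument; it is not needed for the error bounds of \cite{GM}. We do not treat unbounded noise or $p<2$, where the linearized coefficients may be unbounded. The proof gives no rate for the $o(\cdot)$ in \eqref{eq:main}.
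\end{remark}

\section{Literature review and comparison of techniques}\label{sec:lit}

\subsection{Quadratic regularizers and kernel smoothers}
The paper \cite{GM} proves the uniform rate $(\log n/n)^{1/(m+2)}$ for $p=2$ and $C^2$ trends, with $\e$ of that same order. Its barrier functions contain the linear version of our spike $\delta\chi$. Its heuristic average of heat kernels is the kernel $K$, so Theorem \ref{thm:main} confirms that heuristic and extends it to nonlinear penalties. Equivalent kernels for smoothing splines go back to Silverman \cite{Sil}.

Green, Balakrishnan and Tibshirani \cite{GBT} show that Laplacian smoothing is minimax in mean squared error over $H^1$ for $m\le3$. For $m\ge5$ they obtain the upper bound $(\log n/n)^{4/(3m)}$. This has the same exponent as the square of the rate in Theorem \ref{thm:rates}(2), for $\alpha=1$ and $\e$ near the connectivity scale. Higher order quadratic penalties are studied in \cite{GMT}.

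\subsection{Large sample limits of nonlinear graph energies}
Continuum limits of the graph $p$-Dirichlet energy with noiseless label constraints are studied in \cite{EA,ST}. Discretization error bounds appear in \cite{HFE,WFT}. In these works the limit is a local or nonlocal $p$-Laplacian. For graph total variation with noisy binary labels, \cite{GM17} identifies regimes of overfitting and consistency, without rates. We know of no earlier equivalent kernel, limit law or sharp uniform rate for \eqref{eq:plap} with $p>2$.

\subsection{Barrier approach vs.\ sensitivity approach}
The direct analogue of the method of \cite{GM} compares $u$ with barriers built from $\delta\chi$. Their residual is an average over one neighborhood, so it carries an error of order $\sqrt{\log n/N}$. This exceeds $s_n$ by the factor $\delta^{-m/4}$ and hides the kernel average that we want to identify.

We borrow two ideas from homogenization instead. The first is to combine concentration of measure with estimates for a linearized equation \cite{GO}. Dario, Harel and Peled \cite{DHP} use it for lattice surfaces in a random field with uniformly convex interaction, whose ground state is an analogue of our regressor with $\mu=0$. They find the order of the fluctuations, with critical dimensions two and four, and they also use symmetry to center them. The second idea is the compactness method of Avellaneda and Lin \cite{AL}. For the graph Laplacian itself, regularity estimates are proved in \cite{CGL}, and our interpolation of graph functions is of the type used in \cite{BIK}. The additional difficulty here is that the linearized coefficients are degenerate and depend on the unknown solution.

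\section{Proof of Main results}\label{sec:proofs}

We may assume $\gamma\le1/4$, and we set $\theta=1-\gamma$. All objects depend on $n$. Inequalities are asserted for large $n$, with constants $c,C>0$ independent of $n$. An estimate proved for every sequence of choices from given families holds uniformly over those families, since we may choose a nearly worst member for each $n$.

\subsection{PDE estimates}\label{sec:pde}
This subsection is deterministic. We consider noise vectors of the form $\xi_j=\sigma(x_j)T(Z_j')$ with $Z'\in\R^n$. A sequence of such vectors is \emph{equidistributed} if, for all $\psi\in C_c(\R^d\times\R)$,
\begin{equation}\label{eq:equi}
\sup_{x\in\M}\Big|\frac1N\sum_j\psi\Big(\frac{x_j-x}\e,\xi_j\Big)-\rho(x)\int_{T_x\M}\E\,\psi(z,\xi^x)\,dz\Big|\to0 .
\end{equation}
The convergence is then uniform over bounded equicontinuous families of test functions with a common compact support. The same holds for double sums. In particular \eqref{eq:res} holds, and $d_i-\rho(x_i)\to0$ uniformly. A ball centered on $\M$ of radius $r\ge\e$ contains at most $Cnr^m$ points, and at least $cnr^m$ if also $r\le1$.

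Given equidistributed noise, we call coefficients $c_{ij}=c_{ji}\ge0$ and $q_i$ \emph{admissible} if
\[
\max_{i\sim j}|c_{ij}-\varphi'(\chi_i-\chi_j)|+\max_i|q_i-f'(\xi_i)|\to0 .
\]
Fix admissible coefficients and put
\[
(\cL v)_i=\sum_j\eta_{ij}c_{ij}(v_i-v_j),\qquad\Gamma_i(v)=\sum_j\eta_{ij}c_{ij}(v_i-v_j)^2 .
\]
Individual $c_{ij}$ may vanish, but the noise keeps $\cL$ elliptic.

\begin{lemma}\label{lem:ell}
If $|x_i-x_j|\le\e/4$, then $(v_i-v_j)^2\le C(\Gamma_i(v)+\Gamma_j(v))$ for every $v$.
\end{lemma}

\begin{proof}
Fix three disjoint nondegenerate compact intervals in the range of $T$. One of them, $I$, is at distance at least $c$ from both $T(Z_i')$ and $T(Z_j')$. By \eqref{eq:equi}, at least $cN$ points $x_l\in B(x_i,\e/4)$ have $T(Z'_l)\in I$. For these, Lemma \ref{lem:cell} gives $|\chi_l-\chi_i|,|\chi_l-\chi_j|\ge c$, and hence $\eta_{il}c_{il},\eta_{jl}c_{jl}\ge c/N$. Average the inequality $(v_i-v_j)^2\le2(v_i-v_l)^2+2(v_j-v_l)^2$ over these $l$.
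\end{proof}

We next describe the \emph{blow-up} at centers $x\in\M$ and radii $r\to0$ with $e:=\e/r\to0$. Pass to a subsequence along which the centers converge to some $x_\infty$, and write $\rho,a,b,\chi$ for the values at $x_\infty$. For $x_j\in B(x,\sqrt r)$, let $z_j\in\R^m$ be the orthogonal projection of $(x_j-x)/r$ onto $T_x\M$, in orthonormal coordinates. Then $|z_i-z_j|=(1+o(1))|x_i-x_j|/r$. By \eqref{eq:equi}, for $\psi\in C_c(\R^m\times\R)$ and uniformly for bounded $z$,
\begin{equation}\label{eq:equi2}
\frac1{\rho N}\sum_j\psi\Big(\frac{z_j-z}e,\xi_j\Big)\to\int_{\R^m}\E\,\psi(z',\xi^{x_\infty})\,dz' .
\end{equation}
Let $\omega_n$ put mass $(\rho nr^m)^{-1}$ at each $z_j$. These measures converge vaguely to Lebesgue measure. For $v,\psi$ supported in a fixed bounded set, define the symmetric form $\cE(v,\psi)=e^{-2}\int\psi\,\cL v\,d\omega_n$.

Fix a smooth probability density $\vartheta$ supported in $B(0,1/10)$, and interpolate $v$ by
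\[
\bar v(z)=\frac{\sum_j\vartheta((z_j-z)/e)\,v_j}{\sum_j\vartheta((z_j-z)/e)} .
\]
The denominator is of order $N$. With sums over the points of $B(z,e/10)$, we have $|\nabla\bar v(z)|\le C(eN)^{-1}\sum_j|v_j-\bar v(z)|$. For those points, Lemma \ref{lem:ell} gives $|v_j-\bar v(z)|^2\le C(\Gamma_j+N^{-1}\sum_l\Gamma_l)$. Therefore
\begin{equation}\label{eq:grad}
\sup_{B(z,2e)}|\nabla\bar v|\le CG(z),\qquad G(z)^2:=\frac1{e^2N}\sum_{|z_j-z|\le3e}\Gamma_j(v),
\end{equation}
and, for $v$ supported in a fixed bounded set,
\begin{equation}\label{eq:interp}
\int G^2dz+e^{-2}\int|v-\bar v|^2d\omega_n\le C\cE(v,v).
\end{equation}

\begin{lemma}[Homogenization]\label{lem:hom}
Let $\Omega\subset\R^m$ be open. Suppose that $w_n$ and $g_n:=e^{-2}\cL w_n$ are bounded in $L^2(\omega_n)$ on each compact subset of $\Omega$. Then there are $w,g\in L^2_{loc}(\Omega)$ such that along a subsequence, vaguely in $\Omega$,
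\[
w_n\omega_n\to w,\qquad w_n^2\omega_n\to w^2,\qquad qw_n\omega_n\to bw,\qquad g_n\omega_n\to g,
\]
and $-\frac{\tau a}2\Delta w=g$ in the sense of distributions.
\end{lemma}

\begin{proof}
The limit $g$ exists by weak compactness of measures and the Cauchy--Schwarz inequality. Let $\zeta\in C_c^\infty(\Omega)$ and $v=\zeta w_n$. Test the equation with $\zeta^2w_n$ and use the identity
\begin{equation}\label{eq:cacc}
(w_i-w_j)(\zeta_i^2w_i-\zeta_j^2w_j)=(\zeta_iw_i-\zeta_jw_j)^2-w_iw_j(\zeta_i-\zeta_j)^2 .
\end{equation}
This gives $\cE(v,v)\le C$. By \eqref{eq:grad}, \eqref{eq:interp} and Rellich's theorem, $\bar v\to v_\infty$ in $L^2(\R^m)$ along a subsequence.

To find the limits of $v\omega_n$, $v^2\omega_n$ and $qv\omega_n$, insert
\begin{equation}\label{eq:unity}
1=\int e^{-m}\vartheta((z_i-z)/e)\,dz
\end{equation}
in the sum over $i$. Replace $v_i$ by $\bar v(z_i)$ and then by $\bar v(z)$. Both steps have an $L^2$ error $O(e)$. By \eqref{eq:equi2}, the limits are $v_\infty$, $v_\infty^2$ and $bv_\infty$.

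Now let $\psi$ be smooth and supported in the interior of $\{\zeta=1\}$, so that $\cE(v,\psi)\to\int g\psi$. Taylor's formula, \eqref{eq:equi2} and $\int z\,\eta(|z|)dz=0$ give $\|\cL\psi\|_\infty=o(e)$. Hence $\cE(v-\bar v,\psi)\to0$ by \eqref{eq:interp}. Inserting \eqref{eq:unity} again,
\[
\cE(\bar v,\psi)=\frac\rho2\int\frac1{(\rho N)^2}\sum_{i,j}\Psi_z\Big(\frac{z_i-z}e,\xi_i;\frac{z_j-z}e,\xi_j\Big)dz+o(1),
\]
where $\Psi_z(z',s';z'',s'')$ equals
\[
\vartheta(z')\,\eta(|z'-z''|)\,\varphi'(\chi(s')-\chi(s''))\,\frac{\bar v(z+ez')-\bar v(z+ez'')}e\,\frac{\psi(z+ez')-\psi(z+ez'')}e .
\]
By \eqref{eq:grad}, $\Psi_z$ is $G(z)$ times a member of a fixed bounded equicontinuous family. We may therefore replace the double sum by its limiting integral, with total error $o(1)\int G=o(1)$. Since $\rho\,\E\varphi'=a$, this yields
\[
\cE(\bar v,\psi)=a\int\bar v(z)\int\eta(|z'|)\frac{\psi(z)-\psi(z+ez')}{e^2}\,dz'dz+o(1)\to-\frac{\tau a}2\int v_\infty\Delta\psi .
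\]
A diagonal argument over cutoffs $\zeta$ finishes the proof.
\end{proof}

For the rest of this subsection assume $\delta,h\to0$. Given a center $x$, write
\[
\|g\|_r^2=\frac1{nr^m}\sum_{x_j\in B(x,r)}g_j^2,\qquad E(r)=\min_{t\in\R}\|w-t\|_r .
\]

\begin{lemma}\label{lem:decay}
There are $\lambda\in(0,1/4)$ and $R\ge2$ such that, for all $n\ge R$, $x\in\M$, $R\e\le r\le h$ and all $w$,
\[
E(\lambda r)\le\lambda^\theta E(r)+R\,(r/\e)^2\|\cL w\|_r .
\]
\end{lemma}

\begin{proof}
Harmonic functions on $B(0,1)$ satisfy $\lambda^{-m}\int_{B(0,\lambda)}(w-w(0))^2\le C_m\lambda^2\int_{B(0,1)}w^2$. Choose $\lambda$ with $C_m\lambda^2<\lambda^{2\theta}$. Suppose that there is a counterexample for each integer $R\geq2$, and normalize it so that $\|w\|_r=E(r)=1$. Since $E(\lambda r)\le\lambda^{-m/2}$, we have $e^{-2}\|\cL w\|_r\to0$ as $R\to\infty$. Lemma \ref{lem:hom} gives a harmonic limit with $\rho\int_{B(0,1)}w^2\le1$ and $\rho\lambda^{-m}\int_{B(0,\lambda)}(w-w(0))^2\ge\lambda^{2\theta}$. This is impossible.
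\end{proof}

\begin{proposition}\label{prop:lin}
Let $\delta^{-1}\cL w+qw=g$, and let $i$ be an index. Assume one of the following:
\[
\text{\rm(A)}\ \ \sum_jg_j^2\le nh^m,\qquad\qquad\text{\rm(B)}\ \ |g_j|\le1+|x_j-x_i|/h\ \text{ for all }j.
\]
Put $\nu=m/2$ in case {\rm(A)} and $\nu=0$ in case {\rm(B)}. Let $\Theta_0$ be $1$, $\log(1/\delta)$ or $\delta^{1-\nu/2}$ according as $\nu<2$, $\nu=2$ or $\nu>2$. Let $\Theta_1=\delta^{\min(\theta,2-\nu)/2}$.
\begin{enumerate}
\item We have $|(Pw)_i|+\sum_jk_{ij}|g_j|\le C\Theta_0$, and $|(Pw)_i-(Pw)_j|\le C\Theta_1$ for $j\sim i$.
\item If $\nu<2$, then $(Pw)_i-b(x_i)^{-1}\sum_jk_{ij}g_j\to0$.
\item If instead $g_j=q_jv(x_j)$, with $v(x_i)=0$ and $[v]_\alpha\le h^{-\alpha}$, then {\rm(1)} holds with $\nu=0$, and $(Pw)_i-\sum_jk_{ij}v(x_j)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the center $x=x_i$. In both cases $\|g\|_r\le C((r/h)^{-\nu}+r/h)$ for $r\ge\e$.

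\emph{Large scales.} For $r\ge h$, test the equation with $\zeta^2w$, where $\zeta_j=\exp(-c_0|x_j-x|/r)$. By \eqref{eq:cacc} and $\e^2/(\delta r^2)\le1$,
\[
\sum q\zeta^2w^2\le\sum\zeta^2gw+Cc_0^2\sum\zeta^2w^2 .
\]
For small $c_0$ this gives $\sum\zeta^2w^2\le C\sum\zeta^2g^2$, and so
\begin{equation}\label{eq:growth}
\|w\|_r\le Cr/h,\qquad r\ge h .
\end{equation}

\emph{Small scales.} Let $r_l=\lambda^lh$ for $0\le l\le l_*$, where $l_*$ is the last index with $r_l\ge R\e$. Let $E_l=E(r_l)$ and $M_l=\|w\|_{r_l}$, and let $w^l$ be the mean of $w$ over the points of $B(x,r_l)$. Then $|w^{l+1}-w^l|\le CE_l$, so $M_l\le C(1+\sum_{j\le l}E_j)$. Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:rec}
E_{l+1}\le\lambda^\theta E_l+C\lambda^{2l}(\lambda^{-\nu l}+M_l).
\end{equation}
Summing, $M_l\le C+C\sum_{j<l}\lambda^{2j}(\lambda^{-\nu j}+M_j)$. The discrete Gronwall inequality yields
\[
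M_l\le C\sum_{j\le l}\lambda^{(2-\nu)j}\le C\lambda^{-\nu l}.
\]
Returning to \eqref{eq:rec} and noting that $\theta\ne2-\nu$, we get $E_l\le C\lambda^{l\min(\theta,2-\nu)}$. For $j\sim i$, $(Pw)_j$ is an average over $B(x,2\e)$ with weights at most $C/N$, so $|(Pw)_j-w^{l_*}|\le CE_{l_*}$. Since $\lambda^{l_*}$ is of order $\sqrt\delta$, the bounds on $Pw$ in (1) follow. If $\nu<2$ we also obtain
\begin{equation}\label{eq:point}
|(Pw)_i-w^l|\le C\lambda^{l\min(\theta,2-\nu)} .
\end{equation}

\emph{Kernel sums.} The kernel $K$ is decreasing, has integral one on $\R^m$, and decays exponentially. For $s\le1$, $s^mK(s)$ is at most $Cs^2$ if $m\ge3$, and at most $Cs^{3m/4}$ if $m\le2$. Splitting into dyadic shells,
\[
\frac1{nh^m}\sum_jK\Big(\frac{\max(|x_j-x|,\e)}{h_x}\Big)|g_j|\le C\sum_{r=\e,2\e,4\e,\dots}K\Big(\frac r{2h_x}\Big)\Big(\frac rh\Big)^m\|g\|_r\le C\Theta_0 .
\]
If $\nu<2$, the shells with $r/h$ outside $[1/M,M]$ contribute an amount that vanishes as $M\to\infty$, uniformly in $n$. Taking $g=1$ shows that the denominator of $k_{ij}$ is $(1+o(1))\rho(x)nh_x^m$, which completes (1).

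\emph{The limit.} Let $\nu<2$ and blow up at radius $r=h_x$. Any subsequence has a further subsequence with $g\omega_n\to g_\infty$. By the previous step, $\sum_jk_{ij}g_j\to K*g_\infty(0)$. The equation reads
\[
e^{-2}\cL w=\frac{\tau a(x)}{2b(x)}(g-qw).
\]
Lemma \ref{lem:hom} gives a limit with $(1-\Delta)w_\infty=g_\infty/b$. It is tempered by \eqref{eq:growth}, so $w_\infty=K*g_\infty/b$. This function is continuous: in case (A) we have $m\le3$ and $K,g_\infty\in L^2$, and in case (B) $g_\infty$ has at most linear growth. For fixed $l$, $w^l$ converges to the mean of $w_\infty$ over a ball about $0$ of radius comparable to $\lambda^l$. Letting $l\to\infty$ in \eqref{eq:point} gives $(Pw)_i\to w_\infty(0)$, which proves (2).

In (3), a constant multiple of $g$ satisfies (B). By the Arzel\`a--Ascoli theorem, the rescaled $v$ converges locally uniformly to some $v_\infty$ along a subsequence. Then $g_\infty=bv_\infty$ by \eqref{eq:equi2}, and both terms in (3) tend to $K*v_\infty(0)$.
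\end{proof}

\subsection{Probabilistic estimates}
Let $Z=(Z_1,\dots,Z_n)$, and let $\cB\subset\R^n$ be the closed ball about $Z$ of radius $\ell_n=4\sqrt{\log n}$.

\begin{lemma}\label{lem:equi}
Almost surely, every sequence $Z'\in\cB$ gives equidistributed noise.
\end{lemma}

\begin{proof}
It suffices to treat a countable family of Lipschitz test functions. Let $Z'=Z$ first. The expectation of the average in \eqref{eq:equi} converges to the stated integral, uniformly in $x$. By Bernstein's inequality, a deviation larger than $\zeta$ has probability at most $2\exp(-c(\psi,\zeta)N)$ for each $x$. Take a union bound over an $\e^2$-net of $\M$, which has $O(n^2)$ points, and apply the Borel--Cantelli lemma. The same estimate bounds the number of points in each ball of radius $C\e$ by $O(N)$. Hence moving $x$ to the net changes the average by $O(\e)$. Replacing $Z$ by $Z'\in\cB$ changes it by $O(\ell_n/\sqrt N)=o(1)$, by Cauchy--Schwarz.
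\end{proof}

We use Gaussian concentration in the following form \cite{Led}: if $A\subset\R^n$ has standard Gaussian measure at least $1/2$, then $\mathbb P(\operatorname{dist}(Z,A)>\ell)\le \exp(-\ell^2/2)$. For a continuous odd function $H$ on $\R^n$, this applies to both $\{H\le0\}$ and $\{H\ge0\}$. By the intermediate value theorem,
\begin{equation}\label{eq:zero}
\mathbb P\big(H\text{ has no zero within distance $\ell$ of }Z\big)\le2\exp(-\ell^2/2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Modify $f$ outside $[-S-1,S+1]$ so that it stays odd and $C^1$, with $c\le f'\le C$ on $\R$. We will see that the modified regressor satisfies \eqref{eq:micro}. It therefore solves the original equation for large $n$.

The map $u\mapsto\cN(u,y)$ is now the gradient of a strongly convex $C^2$ function, so it is a $C^1$ diffeomorphism of $\R^n$. Its derivative is $\delta^{-1}\cL+q$, with
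\begin{equation}\label{eq:coef}
c_{ij}=\varphi'((u_i-u_j)/\delta),\qquad q_i=f'(u_i-y_i).
\end{equation}
For equidistributed noise, these coefficients are admissible whenever \eqref{eq:micro} holds.

\emph{Step 1: a homotopy for pure noise.} For $Z'\in\R^n$, let $\xi'$ and $\chi'$ denote the associated vectors $(\xi_j)$ and $(\chi_j)$, and let $Q(Z')=\cN(\delta\chi',\xi')$. By Lemma \ref{lem:equi} and \eqref{eq:res}, $\|Q\|_\infty\to0$ uniformly on $\cB$. Since $(\eta_{ij})$ is symmetric with bounded row sums, $Q$ is $C$-Lipschitz for the Euclidean norms. For $t\in[0,1]$ define $U^t(Z')$ by
\[
\cN(U^t,\xi')=(1-t)Q(Z').
\]
Then $U^0=\delta\chi'$, and $U^1$ is the regressor for $\mu=0$. Each $U^t$ is continuous and odd in $Z'$. Let
\[
D_i(Z')=(PU^1)_i-\frac1{b(x_i)}\sum_jk_{ij}f(\xi_j').
\]
Condition on the points and apply \eqref{eq:zero} with $\ell=\ell_n$ to the $O(n^5)$ odd functions
\begin{equation}\label{eq:list}
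D_i,\qquad(PU^t)_i,\qquad(PU^t)_i-(PU^t)_j,\qquad t\in\{0,n^{-3},2n^{-3},\dots,1\}.
\end{equation}
Each failure has probability at most $2n^{-8}$. So almost surely, for large $n$, each of these functions has a zero in $\cB$. This holds for any deterministic sequence $\delta$. The rest of the proof is deterministic, and applies along any subsequence on which the hypotheses hold.

\emph{Step 2: continuation.} Take $\Theta_0,\Theta_1$ from case (A), and set $\kappa=s_n(\Theta_0+\Theta_1/\delta)$. We check that $\kappa\to0$. For $m\ge3$ we have $s_n\Theta_1/\delta=\sqrt{\log n/N}$. For $m\le2$ we have $s_n\Theta_1/\delta\le\delta^{\gamma/2}$ by \eqref{eq:hyp}. Finally, by \eqref{eq:conn} and $\delta\ge\e^2\ge n^{-2}$,
\begin{equation}\label{eq:theta}
s_n\Theta_0=s_n\quad(m\le3),\qquad s_n\Theta_0=o(\delta)\quad(m\ge4).
\end{equation}
Write $\Lambda^t(Z')=\Lambda(U^t(Z'),0)$ and $\Lambda_*=(\kappa+n^{-1}+\Lambda^0(Z))^{1/2}$. Then $\Lambda_*\to0$ by \eqref{eq:res}.

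Consider the pairs $(t,Z')\in[0,1]\times\cB$ with $\Lambda^t(Z')\le2\Lambda_*$. By Proposition \ref{prop:max}, every sequence of such pairs has admissible coefficients. Along a unit speed line in $Z'$ we have, almost everywhere,
\[
\delta^{-1}\cL\dot U+q\dot U=q\dot\xi'+(1-t)\dot Q .
\]
The right side has Euclidean norm at most $C$. At such pairs, Proposition \ref{prop:lin}(1) therefore gives
\begin{equation}\label{eq:sens}
|(P\dot U)_i|\le\frac{C\Theta_0}{\sqrt{nh^m}},\qquad|(P\dot U)_i-(P\dot U)_j|\le\frac{C\Theta_1}{\sqrt{nh^m}}\quad(i\sim j).
\end{equation}

Suppose that $\Lambda^t(Z)\le\Lambda_*$ at a grid value $t$, as is true at $t=0$. Follow a radius of $\cB$ until $\Lambda^t$ first reaches $2\Lambda_*$. By \eqref{eq:sens}, $\Lambda^t$ changes by at most $C\kappa<\Lambda_*$ on the way, so it never reaches that value. Thus \eqref{eq:sens} holds throughout $\cB$. Since the functions \eqref{eq:list} have zeros in $\cB$, we obtain the improved bounds
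\begin{equation}\label{eq:impr}
\Lambda^t\le C\kappa,\qquad\|PU^t\|_\infty\le Cs_n\Theta_0\qquad\text{on }\cB .
\end{equation}
Next, $(\delta^{-1}\cL+q)\partial_tU^t=-Q$. Evaluating at a maximum of $|\partial_tU^t|$ gives $\|\partial_tU^t(Z)\|_\infty\le C$ for all $t$. Hence $\Lambda^t(Z)$ is $C/\delta$-Lipschitz in $t$. At the next grid value it is at most $C\kappa+C/n\le\Lambda_*$. By induction, \eqref{eq:impr} holds at $t=1$, and the coefficients of $U^1$ are admissible throughout $\cB$.

\emph{Step 3: the noise term.} At $t=1$ the right side of the linearized equation is $g=q\dot\xi'$, so
\[
\dot D_i=\Big[(P\dot U)_i-\frac1{b(x_i)}\sum_jk_{ij}g_j\Big]+\frac1{b(x_i)}\sum_jk_{ij}\big(q_j-f'(\xi_j')\big)\dot\xi_j' .
\]
By Proposition \ref{prop:lin}(1) and (2), uniformly in $i$,
\begin{equation}\label{eq:lipD}
\sqrt{nh^m}\;\operatorname{Lip}(D_i|_{\cB})=
\begin{cases}o(1),&m\le3,\\ O(\Theta_0),&m\ge4.\end{cases}
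\end{equation}
As $D_i$ has a zero in $\cB$, \eqref{eq:theta} gives $\max_i|D_i(Z)|=o(s_n+\delta)$.

\emph{Step 4: the trend.} Fix the noise, and let $u^t$ be the regressor for the labels $\xi+t\mu$, so that $u^0=U^1(Z)$. For each $i$, the function $w=\partial_tu^t-\mu_i$ solves
\[
\delta^{-1}\cL w+qw=q(\mu-\mu_i).
\]
Let $\Lambda_{**}=(\kappa+\delta^{\gamma/2})^{1/2}$. As long as $\Lambda(u^t,t\mu)\le\Lambda_{**}$, Proposition \ref{prop:max} shows that the coefficients are admissible. Proposition \ref{prop:lin}(3), after scaling by $Lh^\alpha$, then bounds the rate of growth of $\Lambda(u^t,t\mu)$ by
\[
CLh^\alpha(1+\delta^{\theta/2-1})\le C\delta^{\gamma/2}.
\]
Its initial value is at most $C\kappa$, so it stays below $\Lambda_{**}$ on $[0,1]$. The same proposition now gives $\partial_t(Pu^t)_i=\sum_jk_{ij}\mu_j+o(Lh^\alpha)$, uniformly in $t$, $i$ and $\mu$. Integrating,
\begin{equation}\label{eq:final}
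(Pu)_i=(PU^1(Z))_i+\sum_jk_{ij}\mu_j+o(Lh^\alpha).
\end{equation}
Proposition \ref{prop:max} gives \eqref{eq:micro} and $u=Pu+\delta\chi+o(\delta)$. Together with Step 3, this proves both forms of \eqref{eq:main}. Finally, $\sum_jk_{ij}|\mu_j-\mu_i|\le CLh^\alpha$ by Proposition \ref{prop:lin}(1). So \eqref{eq:err} follows from \eqref{eq:final}, \eqref{eq:impr} and \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By \eqref{eq:zero}, the distance from $Z$ to the zero set of $D_1$ is bounded in probability. So \eqref{eq:lipD} gives $\sqrt{nh^m}D_1(Z)\to0$ in probability. By \eqref{eq:final} and the assumption on $\delta+Lh^\alpha$,
\[
u_1-\mu_1=\frac1{b(x_1)}\sum_jk_{1j}f(\xi_j)+o_{\mathbb P}\big((nh^m)^{-1/2}\big).
\]
Given the points, the $f(\xi_j)$ are independent, centered and bounded. Since $K\in L^2$ for $m\le3$, the shell decomposition in Proposition \ref{prop:lin} gives $n\rho(x_1)h_{x_1}^m\sum_jk_{1j}^2\to\int K^2$. Points outside any fixed neighborhood of $x_1$ contribute $o(1)$ to this limit. Also $nh^m\max_jk_{1j}^2\le CK(\e/h_{x_1})^2/(nh^m)\le C/N\to0$. Lindeberg's theorem, applied conditionally on the points, finishes the proof.
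\end{proof}

\subsection{Rates and lower bounds}
Let $\Phi(s)=|s|^p/p$ with $p\geq2$. Fix $x_*\in\M$ and consider the trend
\begin{equation}\label{eq:bump}
\mu(x)=A\,(1-|x-x_*|/r)_+,\qquad 0<A\le1,\quad \e\ll r\ll1 ,
\end{equation}
which has $[\mu]_\alpha\le Ar^{-\alpha}$. Let $u$ and $u^0$ be the regressors for the trends $\mu$ and $0$, with the same noise, and put $w=u-u^0$. In both applications below, $u$ and $u^0$ are bounded. Subtract their equations and test with $w$. We use the inequalities
\[
(\varphi(s+t)-\varphi(s))t\ge c\,(\varphi'(s)t^2+|t|^p),\qquad(\mu_i-w_i)w_i\le|\mu_i||\mu_i-w_i|.
\]
With $\Gamma$ built from the coefficients \eqref{eq:coef} of $u^0$, they give
\begin{equation}\label{eq:energy}
\delta^{-1}\sum_i\Gamma_i(w)+\delta^{1-p}\sum_{i,j}\eta_{ij}|w_i-w_j|^p\le Cnr^mA\|w-\mu\|_\infty .
\end{equation}

Suppose that, in the blow-up at $x_*$ and radius $r$, the function $w/A$ converges locally uniformly to a nonconstant continuous function. Then so does $\bar w/A$, and the Poincar\'e inequality gives $\int|\nabla\bar w|^2\ge cA^2$ on some fixed ball. If the coefficients are admissible, \eqref{eq:grad} yields $\sum_i\Gamma_i(w)\ge cnr^m(A\e/r)^2$, with the sum restricted to $B(x_*,Cr)$. This bound always holds for the coefficients $c_{ij}\equiv1$, since they are admissible for the quadratic penalty. H\"older's inequality then gives $\sum\eta_{ij}|w_i-w_j|^p\ge cnr^m(A\e/r)^p$. From \eqref{eq:energy} we conclude that
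\begin{align}
\delta^{1-p}(A\e/r)^p&\le CA\|w-\mu\|_\infty,\label{eq:lowp}\\
(h/r)^2A&\le C\|w-\mu\|_\infty\qquad\text{if the coefficients of $u^0$ are admissible.}\label{eq:low2}
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $r=h$ and $A=Lh^\alpha$ in \eqref{eq:bump}, and suppose that \eqref{eq:main} holds for this trend. Theorem \ref{thm:main} applies to $u^0$, and $\delta+s_n=o(A)$. So $w_i=\sum_jk_{ij}\mu_j+o(A)$. Hence $w/A$ is bounded, and converges locally uniformly to the convolution of $(1-|z|)_+$ with a dilate of $K$. This limit is not constant. Since $\e/r=\sqrt\delta$, \eqref{eq:lowp} gives $A^{p-2}\le C\delta^{(p-2)/2}$. This contradicts $A\gg\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
For $\beta=\beta_*$ we have $h^\alpha=\delta$. In case (1), $s_n=\delta=(\log n/n)^{\alpha/(2\alpha+m)}$ and $N/\log n=\delta^{m/2-2}\to\infty$. In case (2), $s_n=o(\delta)$. Both upper bounds follow from \eqref{eq:err}.

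For the lower bound, take $A=\e^{2\alpha/(2+\alpha)}$ and $r=A^{1/\alpha}$ in \eqref{eq:bump}. Then $[\mu]_\alpha\le1$ and $\e/r=\sqrt A$. Suppose that along a subsequence both $\|u^0\|_\infty$ and $\|u-\mu\|_\infty$ are $o(A)$. Then $w/A$ converges to $(1-|z|)_+$.

At a point with $|\xi_i|\ge c$, equation \eqref{eq:pde} gives $\varphi(2\|u^0\|_\infty/\delta)\ge c$. Thus $\delta=o(A)$, and
\begin{equation}\label{eq:contr}
(h/r)^2=A/\delta\to\infty .
\end{equation}
On the other hand, \eqref{eq:lowp} gives $\delta^{p-1}\ge cA^{3p/2-2}$. Therefore $\delta\ge cA^{3/2}\ge c\e$, and $h\to0$. As $m\ge4$, we also have $s_n\le\delta$. So the proof of Theorem \ref{thm:main} applies to $u^0$ along this subsequence, and shows that its coefficients are admissible. Now \eqref{eq:low2} gives $h/r\to0$, which contradicts \eqref{eq:contr}.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:cell}}

Choose $M$ with $\varphi(M)\min\rho=2f(S)$. For a symmetric probability measure $\pi$ on $[-M,M]$, the function $H_\pi(t)=\int\varphi(t-t')\,d\pi(t')$ is an odd increasing bijection of $\R$, and $H_\pi(M)\ge\varphi(M)/2$. Hence the law of $H_\pi^{-1}(f(\xi^x)/\rho(x))$ is again a symmetric probability measure on $[-M,M]$. It depends continuously on $(\pi,x)$ in the weak topology. The Schauder--Tychonoff theorem gives a fixed point $\pi_x$, and $\chi_x=H_{\pi_x}^{-1}(f/\rho(x))$ solves \eqref{eq:cell}.

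Let $\chi$ and $\hat\chi$ be two continuous odd solutions, and write $D\chi=\chi(\xi^x)-\chi(\tilde\xi^x)$. Subtract their equations at $s=\xi^x$, multiply by $(\chi-\hat\chi)(\xi^x)$ and take expectations. After symmetrizing,
\[
\E\big[(\varphi(D\chi)-\varphi(D\hat\chi))(D\chi-D\hat\chi)\big]=0 .
\]
So $(\chi-\hat\chi)(\xi^x)$ is almost surely constant, and the constant is zero by symmetry. Equation \eqref{eq:cell} then gives $\chi=\hat\chi$ on $[-S,S]$.

Thus $\pi_x$ is unique, and by compactness it is continuous in $x$. It is not a point mass, because $\chi_x$ is strictly increasing and $\xi^x$ is not constant. Hence $H_{\pi_x}'(t)$ is positive and jointly continuous in $(x,t)$. The regularity of $\chi_x$ follows from the inverse function theorem. \qed

\end{document}
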